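# Learning logarithmic-depth preparation circuits for locally extendible states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally extendible state can be grown by a sequence of local channels, each learned from a small reduced density matrix. The resulting circuit has depth proportional to the linear size $L$. We ask whether this growth can be parallelized once long-range gates are allowed, and show that it can. For any exactly extendible state, in any fixed dimension, the reduced state on a bulk cube is prepared exactly by a circuit of linear size and depth $\mathcal O(\log L)$, with ancillas discarded. This depth is optimal for the toric code. It is also achieved by geometrically local circuits with measurement and feedforward. Such a circuit can be learned to inverse-polynomial error in polynomial time. On a two-dimensional square with a uniform boundary condition, the results hold for the entire state. We use neither translation invariance nor a classification of phases.

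## 1 Introduction

A quantum simulation begins by preparing a state, and for topologically ordered states this step is slow. A geometrically local circuit needs depth $\Omega(L)$ to prepare the toric code on a system of linear size $L$ [4]. Devices with long-range gates, or with measurement and feedforward, are not subject to this bound.

For some solvable models it is known how to use this freedom. Quantum double and string-net states have exact entanglement renormalization circuits of depth $\mathcal O(\log L)$ [5, 6], which can be made local using measurements [7]. In two dimensions, classification theorems [3, 8] transfer these circuits to other states with the same anyons. We know of no comparable classification theorem in higher dimensions. Swingle and McGreevy [9] treat general dimensions, but take a renormalization structure as their starting assumption.

A different line of work learns a circuit from the state itself. Shallow circuits can be learned in trivial phases [10–12]. Kim, Kim, and Ranard [1] went beyond these phases using *local extendibility*: a patch of the state can be enlarged by a local channel, at the cost of erasing a small region nearby. This condition is stable under constant-depth circuits, and Kim, Kitaev, and Ranard [2] have developed it into a candidate definition of a topological phase in any dimension. For long-range entangled states, the circuits of Refs. [1, 2] are sequential. The learned circuit of Ref. [1] has depth $\Theta(L)$, which is optimal among geometrically local circuits.

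Thus a natural question is whether geometric locality is the only reason for this depth. Each extending map consumes the output of the previous one. A general circuit of that shape can carry out an arbitrary quantum computation, so one would not expect long-range gates to shorten it by much.

We show that for extendible states the depth can always be reduced to $\mathcal O(\log L)$ in the bulk, and that the shorter circuit can be learned from the same kind of local data. To our knowledge, even the existence of such circuits is new in three or more dimensions, and the learning result is new in two.

Section 2 states the results and outlines the method. Section 3 collects the properties of extendible states that we need. Section 4 constructs the circuit, and Section 5 explains how to learn it. Section 6 discusses the limitations.

## 2 Summary of results

We work in $k$ dimensions. The unit of length is a large constant multiple, depending on $k$, of the scale at which extendibility holds [Definition 5]. Each unit cube contains at most $\nu$ qubits. For a depth-$d$ circuit applied to a fixed solvable model, $\nu=\mathcal O(d^k)$.

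**Theorem 1.** *Let $L\ge2$ and let $\rho$ be extendible on $[-50,L+50]^k$. Then $\rho_{[0,L]^k}$ can be prepared exactly from $|0\dots0\rangle$, discarding ancillas at the end, in either of the following ways:*

- *by $2^{\mathcal O(\nu)}L^k$ two-qubit gates on arbitrary pairs of qubits, in depth $2^{\mathcal O(\nu)}\log L$;*
- *by a geometrically local circuit with measurements and classical feedforward, of quantum depth $2^{\mathcal O(\nu)}\log L$, using $\mathcal O(\nu)$ qubits per unit cube.*

**Theorem 2.** *Fix $k$ and $\nu$, and let $\rho$ be an unknown state as in Theorem 1. There is an algorithm that performs local tomography on $\mathrm{poly}(L/\epsilon)$ copies and runs in time $\mathrm{poly}(L/\epsilon)$. With probability at least $2/3$, it outputs a circuit as in Theorem 1 that prepares $\rho_{[0,L]^k}$ to trace distance $\epsilon$.*

These theorems concern a region in the bulk. In two dimensions we can also include a physical boundary, as Ref. [1] does.

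**Theorem 3.** *Let $\rho$ be a state on a square that satisfies the bulk and boundary conditions of Ref. [1], in the form given in Section 4.4. Then the conclusions of Theorems 1 and 2 hold for the entire state $\rho$.*

For $n$ qubits, this replaces the depth $\Theta(\sqrt n)$ of Ref. [1] by $\mathcal O(\log n)$, at the price of long-range gates or feedforward. For exact unitary preparation no further improvement is possible in general. We prove this in Appendix B by adapting an argument of Aharonov and Touati [16].

**Proposition 4.** *For $k\ge2$, any unitary circuit of two-qubit gates that exactly prepares the reduced state of the toric code on $[0,L]^k$ has depth $\Omega(\log L)$, regardless of connectivity and ancillas.*

### 2.1 Approach

We first reorganize the growth of the state. To extend a slab in a new direction, we grow columns over the vertices of a coarse grid, then sheets between the columns, and so on. Each step is a one-dimensional sequential circuit, or *staircase*. A constant number of layers of staircases builds the whole cube.

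It remains to parallelize a staircase. Methods are known for matrix product states [13] and for cascades of controlled gates [18]. Our staircases, however, apply general gates to a tube that is extensively entangled with its surroundings.

The main new step shows that this entanglement can be compressed [Lemma 9]. By acting only *around* a segment of the tube, we grow a replacement for that segment. The surroundings then look like the original state except near two points. This forces the old segment, together with the garbage we produced, into a subspace whose dimension is independent of its length. Repeating the step on segments of doubling length compresses the tube into logarithmically many small registers. We apply the staircase to these registers and undo the compression.

### 2.2 Notation and convention

Distances are measured in the $\ell_\infty$ norm. For $x>0$, $S(x)$ is the closed $x$-neighborhood of $S$, and $S(-x)$ is the set of points whose $x$-neighborhood lies in $S$. A region also denotes the qubits in it. After a generic shift, no qubit lies on the boundary of a region that we use. The system is finite, and $U^c$ includes a purifying system for $\rho$.

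We write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and $\mathcal B=\sqrt{1-F}$ is the Bures distance. The dimension of a system $X$ is $d_X$. Implicit constants depend only on $k$. A system or gate is *small* if it involves $\mathcal O(\nu)$ qubits. A small gate decomposes exactly into $2^{\mathcal O(\nu)}$ two-qubit gates.

We *hold* a region $X$ if a designated set of qubits is in the state $\rho_X$. Channels are implemented by isometries, and qubits that are no longer designated remain as garbage. Newly created sites are written on fresh qubits, so several copies of a site may coexist.

## 3 Locally extendible states

Let $r>0$ be a sufficiently small constant depending on $k$. Take an axis-parallel box $Q$ with sides at most 2, and declare each facet *attached* or *free*. We require that some pair of opposite facets contain one of each kind.

Set $C=Q$. Every point of $Q(r)\setminus Q$ lies beyond one or more facets. Assign it to $B$ if all of these facets are attached, to $D$ if all are free, and to $E$ otherwise.

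**Definition 5.** A state $\rho$ is *extendible on $\Lambda$* if, for every such partition with $Q(r)\subset\Lambda$, there is a channel $\Phi:BE\to BC$ with
$$\Phi(\rho_{ABE})=\rho_{ABC},\tag{1}$$
where $A$ purifies $BCDE$. We call an application of $\Phi$ a *move*.

The attached facets form a disk, so this is the hemisphere condition of Refs. [1, 2], written for boxes. In those works $E$ is thick enough to separate $B$ from $D$. That version implies ours. To see this, take $C'=Q(r/3)$, and let $B'E'$ be the points of $Q(r)$ more than $r/3$ beyond an attached facet. Let $E'$ be those among them more than $r/6$ beyond a free facet. Then $B'E'\subset BE$ and $B'C'\supset BC$.

We write *$X\Rightarrow Y$ in $U$* if a channel from $X\cap U$ to $Y\cap U$ maps $\rho_{(X\cap U)U^c}$ to $\rho_{(Y\cap U)U^c}$. As in Ref. [1], Uhlmann's theorem and the triangle inequality give the following continuity property.

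**(C)** If $\sigma$ is any state with $\mathcal B(\sigma_U,\rho_U)\le\epsilon$, the same channel maps $\sigma_{(X\cap U)U^c}$ to within $2\epsilon$ of $\sigma_{(Y\cap U)U^c}$. Here $U^c$ may include arbitrary additional systems.

### 3.1 Deforming a region

A *cell* is a closed face, of any dimension, of the integer grid. A *complex* is a set of cells closed under taking faces. An *expansion* adds a cell together with one of its facets, when all its other proper faces are already present. For a thickness function $\theta$ on a complex $K$, let
$$K[\theta]=\bigcup_{c\in K}c(\theta(c)).$$
Our standard thickness is $\delta=1/8$.

**Lemma 6.** *If $r$ is small enough, the following holds with a constant $s\le10^{-3}$. Let $K'$ be obtained from $K$ by expansions, and let $1/16\le\theta\le\delta$. Suppose $\rho$ is extendible on the $\frac12$-neighborhood $U$ of the new cells. Then $K[\theta]\Rightarrow K'[\theta']$ in $U$, where*

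- *$\theta'=\delta$ on new cells,*
- *$\theta'=\theta-s$ on old cells that meet a new cell,*
- *$\theta'=\theta$ on all other cells.*

*The channel follows the order of the expansions. Each expansion costs $\mathcal O(1)$ moves within distance $\frac12$ of its cell.*

This is a cubical version of the deformation results of Ref. [2], and we prove it in Appendix A. Distant expansions use disjoint qubits. Hence the channel has constant depth if the expansions fall into $\mathcal O(1)$ rounds, each of which can be performed in any order.

### 3.2 Wires

A *coarse complex* is a complex of the grid with spacing 32, subdivided into unit cells. Let $\Sigma$ be a coarse complex, let $u$ be the distance to $\Sigma$, and let $j\le13$ be a nonnegative integer.

The complex $\{u\le j+1\}$ is obtained from $\{u\le j\}$ by $\mathcal O(1)$ rounds of expansions. Indeed, increase the radius in one coordinate direction at a time. The cells gained come in pairs $g\times\{z\}$, $g\times[z-1,z]$, where $z$ is the signed coordinate in that direction. They can be added in order of increasing $\dim g$. Decreasing the radius in the same way shows that $\{u\ge j\}$ is obtained from $\{u\ge j+1\}$ by expansions when $j\ge1$.

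Now let $\Sigma\subset\mathbb R^{k-1}$ lie in one coarse cube, and call the remaining coordinate $t$ the *height*. For an interval $I$ of heights, define the *wire*, its *core*, and its *tube* by
$$W_I=\{u\le13\}\times I,\qquad \{u<3\}\times I,\qquad T_I=\{u<1\}\times I .$$
Whenever we use a wire, we assume that $\rho$ is extendible on $W_I(2)$.

We identify a complex in the $(u,t)$ half-plane with its preimage in $\mathbb R^k$. A planar expansion in the $t$ direction lifts to $\mathcal O(1)$ expansions, again taken in order of increasing dimension. By the preceding argument, so does an expansion in the $u$ direction between levels $u\ge1$. We can therefore apply Lemma 6 to planar pictures.

### 3.3 Plugging a wire

We need to fill one cross-section of a wire by a local operation that does not touch the core. This changes the topology of the region, so it cannot in general preserve correlations with a purifying system. It can, however, preserve correlations with a band that runs along the wire.

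Merging results of this kind are developed in Ref. [2, Sec. 9]; see also Ref. [3, Prop. 3]. We include a proof for the geometry that we need. It uses the Fawzi–Renner theorem [15]: for any $\sigma_{AGJ}$ there is a channel $G\to GJ$ that recovers $\sigma_{AGJ}$ from $\sigma_{AG}$ with fidelity at least $2^{-I(A:J|G)/2}$.

For $i\in\{0,1\}$, let $t_i=4i$ and $S_i=([4,12]\times\{t_i\})[\delta]$. Define
$$B_i=S_i\cap\{u<7\},\qquad A_i=S_i\cap\{u>7\},\qquad A_i^\circ=A_i\cap\{u<10\},$$
$$P_i=([0,12]\times\{t_i\})[\delta-2s]\cap\{u<7\}.$$
Thus $P_i$ is a thinner version of $B_i$, continued to $u=0$. All these systems are small.

**Lemma 7.** *There is a channel $\Psi:B_0\to P_0$ with*
$$\Psi(\rho_{B_0A_0^\circ})=\rho_{P_0A_0^\circ}.\tag{2}$$
*Let $\Gamma=([0,13]\times\{0\})\cup([10,13]\times[0,\ell])$. After applying $\Psi$ to $\rho$, we hold $\Gamma[\delta-2s]$, with the original qubits at $u>7$. If (2) holds only to Bures distance $\epsilon$, so does this conclusion.*

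*Proof.* Put $i'=1-i$. Let $\gamma_i$ be the path with corners $(12,t_i)$, $(12,2)$, $(4,2)$, $(4,t_{i'})$. For $i=0$ it looks as follows.

```
t=4             +---B_1---|---A_1----
                |
t=2             +-------------------+
                                    |
t=0   ==========----B_0---|---A_0---+
     u=0        4         7         12
```

Define
$$N_i=A_i^\circ\cup\Big(\big(\gamma_i\cup([4,12]\times\{t_0,t_1\})\big)[\delta-s]\setminus B_iA_{i'}\Big).$$
Lemma 6 supplies three channels.

1. Growing from $(12,t_i)$ along $\gamma_i$ and then along line $i'$ gives $g:A_i\to N_iA_{i'}$. It acts trivially on $A_i^\circ$, and $g(\rho_{XA_i})=\rho_{XN_iA_{i'}}$ for $X=B_i$ and for $X=P_i$.
2. Growing in the opposite direction from $(4,t_{i'})$ gives $h:B_{i'}\to B_iN_i$, with $h(\rho_{B_{i'}A_{i'}})=\rho_{B_iN_iA_{i'}}$.
3. Start from $P_iN_iA_{i'}$, using thickness $\delta-2s$ on line $i$ and $\delta-s$ elsewhere. Fill $4\le u\le12$ between heights $t_i$ and 2 by sweeping inward. Then fill $0\le u\le4$ by sweeping from $t_i$ to $t_{i'}$. This gives $\kappa:P_iN_i\to P_{i'}$, with $\kappa(\rho_{P_iN_iA_{i'}})=\rho_{P_{i'}A_{i'}}$.

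Fix a copy $J$ of the system $P_0\setminus B_0$. Say that a state $\sigma_{JGA_i}$, with $G$ any finite system, has *type $i$* if there are channels $\alpha:B_i\to G$ and $\beta:JG\to P_i$ such that
$$\alpha(\rho_{B_iA_i})=\sigma_{GA_i},\qquad \beta(\sigma)=\rho_{P_iA_i}.$$
The state $\rho_{JB_0A_0}$ has type 0.

If $\sigma$ has type $i$, then $\sigma'=g(\sigma)$ has type $i'$, with $G'=GN_i$. Indeed, $g$ commutes with $\alpha$ and $\beta$, so
$$\alpha h(\rho_{B_{i'}A_{i'}})=\alpha g(\rho_{B_iA_i})=\sigma'_{G'A_{i'}},\qquad \kappa\beta(\sigma')=\kappa g(\rho_{P_iA_i})=\rho_{P_{i'}A_{i'}}.$$
Because $g$ leaves $A_i^\circ\subset N_i$ untouched,
$$I(J:G')_{\sigma'}\ge I(J:G)_\sigma+I(J:A_i^\circ|G)_\sigma .$$
We can iterate indefinitely, while the left side never exceeds $2\log d_J$. Hence $I(J:A_0^\circ|G)\to0$ along the iterates of type 0.

Composing $\alpha$, the Fawzi–Renner channel, and $\beta$ now gives channels $B_0\to P_0$ that satisfy (2) with error tending to zero. The set of channels $B_0\to P_0$ is compact, so an exact $\Psi$ exists.

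Finally, expand $[4,9]\times\{0\}$ to $\Gamma\cap\{u\ge4\}$. The resulting channel acts only on $A_0^\circ$, and it preserves correlations with both $B_0$ and $P_0$. It commutes with $\Psi$. Applying it to both sides of (2) proves the remaining claims. ∎

## 4 Extendibility and parallel circuits

### 4.1 Compressing a wire

We begin with a criterion for small Schmidt rank. We state it with an error term, which will be needed for learning.

**Lemma 8.** *Let $v$ be a pure state on $HYZ$. Suppose that $\mathcal B(v_{YZ},\mathcal N(\omega_{RZ}))\le\epsilon$ for some state $\omega$ and channel $\mathcal N:R\to Y$. Put $\chi=4d_Hd_R^2$. Then the eigenvalues of $v_Z$ beyond the largest $\chi$ sum to at most $3\epsilon^2$.*

*Proof.* The state $v_{YZ}$ has rank at most $d_H$. Also, $\omega_{RZ}\le d_R\,1_R\otimes\omega_Z$ implies $\mathcal N(\omega)\le d_R^2\,1_Y\otimes\omega_Z$. Therefore, for any $v$ and $\omega$,
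$$F(v_{YZ},\mathcal N(\omega))^2\le d_H\operatorname{Tr}\big(v_{YZ}\mathcal N(\omega)\big)\le d_Hd_R^2\,\|v_Z\|_\infty.\tag{3}$$

Write $v_Z=\sum_j\lambda_j|j\rangle\langle j|$ with $\lambda_j$ decreasing. We may assume $\lambda_\chi>0$. Choose purifications $a,b$ of the two states on $YZ$ with $\|a-b\|^2\le2\epsilon^2$, and apply the contraction
$$M=\sum_j\min\big(1,\sqrt{\lambda_\chi/\lambda_j}\big)|j\rangle\langle j|$$
to $Z$. Then $\|Ma\|^2=\chi\lambda_\chi+\sum_{j>\chi}\lambda_j$.

After normalization, the two filtered states on $YZ$ again have the form used in (3), and the first has $Z$-marginal at most $1/\chi$. Their fidelity is therefore at most $1/2$. It follows that
$$\tfrac34\|Ma\|^2\le\|Ma-Mb\|^2\le2\epsilon^2,$$
an inequality that also holds if $Mb=0$. This proves the claim. ∎

**Lemma 9.** *Let $I$ have integer endpoints and length at least 8. There is an isometry $O_I$ on $W_I$ that does not touch the core, and a set $Z_I$ of output qubits containing the core, such that the following holds. On input $\rho_{W_I}$, the state of $Z_I$ has rank at most $\chi_0=2^{\mathcal O(\nu)}$, independently of $|I|$.*

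*The isometry consists of $\Psi$ followed by $\mathcal O(1)$ moves per unit height, ordered by height. If these channels have Bures errors summing to $\epsilon$, the weight beyond the largest $\chi_0$ eigenvalues is at most $12\epsilon^2$.*

*Proof.* Write $I=[-2,\ell+2]$. Apply $\Psi$, and then expand $\Gamma$ to $[0,13]\times[0,\ell]$ by sweeping upward. This defines $O_I$. The original qubits that it touches have $u>3$ and lie in
$$U_0=\{u\le10.5,\ -\tfrac12\le t\le\ell+\tfrac12\}.$$

To analyze it, apply $O_I$ to a purification of the whole state $\rho$, and call the result $\sigma$. Let $S$ consist of the original system $U_0^c$, together with the copies we now hold of the sites in $U_0\cap W_{[0,\ell]}$. Let $Z$ be everything else. In particular, $Z$ contains the old core in $U_0$. The state $\sigma_S$ equals $\rho$ on $U_0^c$, and is $\epsilon$-close to $\rho$ on $W_{[0,\ell]}$.

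Thus $S$ has only two defects, near heights 0 and $\ell$. We will move the lower defect next to the upper one and then move it back, in the spirit of the isomorphism theorem of Refs. [2, 14]. These two steps are used only in the analysis, so we take their channels to be exact.

*Moving up.* Start from the complex complementary to $\{u<11,\ -1<t<\ell+1\}$. Its $\delta$-neighborhood avoids $U_0$. Fill the hole from height $-1$ up to $\ell-2$. This channel acts in
$$U_1=\{u\le11.5,\ -\tfrac32\le t\le\ell-\tfrac32\}.$$
Its output $\sigma'$ agrees with $\rho$ on the complement of the small system
$$H_1=\{u<12,\ \ell-2<t<\ell+1\}.$$
That complement includes the purifying system, so its state has rank at most $d_{H_1}$. Hence $\operatorname{Tr}_Z\sigma'$ is supported on a space $R$ of dimension at most $d_{H_1}^2$. Moreover, $\sigma'$ and $\sigma$ agree on $(S\setminus U_1)Z$.

*Moving down.* Start from the complex complementary to $\{u<12,\ -2<t<\ell-1\}$, and fill the hole from height $\ell-1$ down to 1. This channel acts in
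$$U_2=\{u\le12.5,\ \tfrac12\le t\le\ell-\tfrac12\}\subset W_{[0,\ell]},$$
so property (C) applies to $\sigma$. Let $H_0=\{u<13,\ -2<t<1\}$. The input of the channel avoids $U_1$, its output contains $U_2\setminus H_0$, and $U_1\subset U_2\cup H_0$. It therefore recovers $\sigma_{(S\setminus H_0)Z}$ from $\sigma_{(S\setminus U_1)Z}$ with error at most $2\epsilon$.

Together, the two steps show that $\sigma_{(S\setminus H_0)Z}$ is within $2\epsilon$ of the image of $\sigma'_{RZ}$ under a channel on $R$. Lemma 8 applies with $H=S\cap H_0$ and $\chi\le4d_{H_0}d_{H_1}^4$. Finally, let $Z_I$ be $Z$ together with the remaining $\mathcal O(\nu)$ core qubits over $I$. This multiplies the rank bound by $2^{\mathcal O(\nu)}$. ∎

### 4.2 Staircase circuits

A *staircase* on $W=W_{[a,b]}$ is a unitary $V=V_b\cdots V_{a+1}$. Each $V_t$ acts on a common small memory, on $T_{[t-1,t]}$, and on $\mathcal O(\nu)$ ancillas of its own, initialized to $|0\rangle$. We write $V_I$ for the part of $V$ over an interval $I$.

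Consider a circuit of $\mathcal O(1)$ moves per unit height, ordered by height. Suppose that the original qubits it uses lie in the tube, apart from $\mathcal O(\nu)$ qubits outside $W$. Then it is a staircase, up to a small gate at each end. To put it in that form, keep each qubit in the memory between its first and last use.

**Proposition 10.** *Let $V$ be a staircase on $W$, with $b-a\ge2$. There is a unitary circuit of $\mathcal O(b-a)$ small gates, in $\mathcal O(\log(b-a))$ layers, that maps $\psi\otimes|0\rangle$ to $V\psi\otimes|0\rangle$. This holds for every pure state $\psi$ of the wire, the memory, and a reference system such that $\psi_W=\rho_W$.*

*Proof.* We first describe a sequence of isometries on large registers, and then replace each of them by a small gate.

*The isometries.* Divide $[a,b]$ into intervals whose lengths are large constants. If $b-a$ is too short for this, apply $V$ directly. To each interval $I$ assign an *active* register consisting of $W_I$ and the ancillas of $V_I$. As long as four or more active registers remain, perform the following steps.

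1. **Merge.** Group consecutive registers in pairs, with one triple if necessary. For each resulting interval $I$, apply $O_I$. The new active register consists of $Z_I$ and the ancillas of $V_I$. All other qubits of the group are *retired*.
2. **Thicken.** Let $[a',b']$ be the union of the active intervals. The core over it is untouched, so we still hold it. Expand $[0,2]\times[a'+1,b'-1]$ to $[0,13]\times[a'+1,b'-1]$ in constant depth, assigning the outputs and garbage to registers by height. Perform first the past light cones of the gates that cross between registers. This gives one small gate at each cut, followed by isometries within single registers.
3. **Freeze.** Set aside the first and last active registers.

After each pass, the remaining active registers again hold a full wire. After $\mathcal O(\log(b-a))$ passes at most three remain, and we freeze these too. The intervals of the frozen registers partition $[a,b]$. If $\Sigma$ is empty, there is no wire, and the steps merely regroup the ancillas.

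Let $\mathcal J$ be the product of these isometries. None of them touches the tube or the ancillas of $V$, so each commutes with $V$.

*The ranks.* Run the process on $\psi$, and let $\sigma_I$ be the state of an active register at any time. It depends only on $\rho_W$. Just after a merge, its rank is at most $\chi_0$ by Lemma 9. The gates at its two cuts increase the rank by a factor $2^{\mathcal O(\nu)}$, and isometries within the register preserve it. The next merge restores the bound $\chi_0$, so these factors do not accumulate.

Let $d$ be the dimension of the memory, and define
$$\omega_I=\tfrac12\sigma_I+\tfrac12\operatorname{Tr}_{\rm mem}\!\Big[V_I\Big(\tfrac{1_{\rm mem}}d\otimes\sigma_I\Big)V_I^\dagger\Big].\tag{4}$$
Its rank is at most $(1+d^2)\operatorname{rank}\sigma_I=2^{\mathcal O(\nu)}$. Every joint state of the memory and the register with marginal $\sigma_I$ is at most $d\,1_{\rm mem}\otimes\sigma_I$. Hence the state of the register is at most $2d^2\omega_I$, whether the process is run on $\psi$ or on $V\psi$.

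*The gates.* For each active register at each time, choose an isometry $\mathcal E$ from a small system onto the support of $\omega_I$. For the initial registers, use the identity. Replace each isometry $G$ of the process by $\mathcal E_{\rm out}^\dagger G\,\mathcal E_{\rm in}$, where the encodings act on the active registers involved.

The input and active output of this contraction are small. Its retired output is therefore confined to a fixed subspace of dimension $2^{\mathcal O(\nu)}$, which we encode in a small system. Dilate the contraction to a unitary. The projections $\mathcal E\mathcal E^\dagger$ act trivially in both runs. The resulting circuit $\mathcal C$ therefore maps $\psi$ and $V\psi$ to encodings of $\mathcal J\psi$ and $V\mathcal J\psi$, with the same encoding in both cases.

Finally, let $\widetilde V$ apply the unitary dilations of $\mathcal E^\dagger V_I\mathcal E$ to the memory and the frozen registers, in order of height. Each register lies in the support of $\omega_I$ both before and after its gate. Thus $\widetilde V\mathcal C\psi=\mathcal CV\psi$, and $\widetilde V$ has only $\mathcal O(\log(b-a))$ small gates. The required circuit is $\mathcal C^\dagger\widetilde V\mathcal C$. Its size is linear because each pass at least halves the number of active registers. ∎

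### 4.3 Circuit construction

*Proof of Theorem 1.* Round $L$ up to a multiple of 32. We maintain a coarse complex $\mathcal K$ and hold $\mathcal K(14)$. Initially $\mathcal K=\{0\}$, and one small gate prepares the state.

For $i=1,\dots,k$, we extend $\mathcal K$ from $[0,L]^{i-1}$ to $[0,L]^i$, using coordinate $i$ as the height. To do so, we add $f\times[0,L]$ for every coarse cell $f$ of $[0,L]^{i-1}$, in order of increasing dimension. Cells of one dimension are divided into $\mathcal O(1)$ classes, with distinct cells of a class at distance at least 32. We process one class per round.

When $f$ is processed,
$$\mathcal K\cap(f\times[0,L])=(f\times\{0\})\cup(\partial f\times[0,L]).$$
So $f\times[0,L]$ can be added by expansions ordered by height. Apply Lemma 6 with input $\mathcal K[\delta]$. The original qubits used lie within distance $\frac12$ of the intersection above. With $\Sigma=\partial f$, they therefore lie in $T_{[1,L+1]}$, apart from $\mathcal O(\nu)$ qubits below height 1.

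This circuit is a staircase, and we hold its wire because $W_{[1,L+1]}\subset\mathcal K(14)$. The wires of one class are disjoint. By Proposition 10, all their staircases can be applied simultaneously in $\mathcal O(\log L)$ layers.

We now hold $\mathcal K'[\delta-s]$, where $\mathcal K'$ is the enlarged complex. By Section 3.2 and Lemma 6, we can thicken it to $\mathcal K'(14)$ in constant depth. There are $\mathcal O(1)$ rounds, each with $\mathcal O(L^k)$ small gates. This proves the first statement.

For the second, we use teleportation as in Ref. [7]. The only long-range gates occur in Proposition 10, and they run along a wire. Store each merged register and its retired qubits at a cut that was removed by that merge. Each cut is used at most once, so the density of qubits is $\mathcal O(\nu)$. In each layer, only $\mathcal O(\nu)$ qubits must cross any given height. They can be teleported in constant quantum depth using chains of Bell pairs, Bell measurements, and Pauli corrections. ∎

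### 4.4 Including the boundary

Let the system be the square $\Lambda=[0,L]^2$, and let $\rho$ be extendible on $\Lambda(-1)$. Consider boxes $Q$ that protrude across one side of $\Lambda$, or across two adjacent sides. Require that $Q\cap\Lambda$ have sides at most 40, and that the remaining facets be at distance at least 1 from the sides of $\Lambda$ parallel to them. These facets form an arc with both ends on $\partial\Lambda$.

We assume Eq. (1) whenever the attached facets form a nonempty initial part of this arc, starting from either end and possibly covering the whole arc. These are the two half-disk conditions of Ref. [1], written for boxes.

*Proof of Theorem 3 (existence).* We may assume that $L$ is large. Choose $x_0\in[17,33)$ such that $X=[x_0,L-x_0]^2$ has side divisible by 32.

Run Section 4.3 from the corner $(x_0,x_0)$. In doing so, add to every complex the horizontal half-line leading left from that corner, and prepare its $\delta$-neighborhood as part of the first gate. The expansions remain valid if each thickening begins with the leftward direction. Over the at most five rounds, the thickness of the half-line outside $X(14)$ stays above $1/16$. We thus hold $X(14)$ together with a strip that connects it to the left side of $\Lambda$.

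We now grow clockwise around $X$. Suppose we hold $X\cup([0,x_0]\times[x_0,t])$, except for the notch $[x_0,x_0+r]\times[t-r,t+2r]$. This is true initially with $t=x_0+1/16$. Two moves advance $t$ to any $t'\in[t+\frac12,t+1]$ with $t'\le L-x_0-1$:

1. Use $Q=[-1,x_0+r]\times[t-r,t']$, with bottom and right attached. This leaves a slot of width $r$ above height $t'$.
2. Refill the slot using $Q=[x_0+r,x_0+2r]\times[t',t'+r]$, with only the left facet free.

At $t=L-x_0-1$, turn the corner using $Q=[-1,x_0+1]\times[t-r,L+1]$, with only the bottom attached. Refill its slot using $[x_0+1,x_0+1+r]\times[t-2r,L-x_0-r]$, with only the top free. We are then in the same situation, rotated by a right angle. After the fourth side, one corner remains. It is filled by a move with the whole arc attached.

Apart from $\mathcal O(1)$ moves near the corners, this procedure consists of four staircases, each with $\Sigma$ a single point. Take their wires to end at distance 15 from the corners of $X$. The wires are then disjoint and lie in $X(14)$, so Proposition 10 applies to each. ∎

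## 5 Circuit learning algorithm

The gates above are small, but their definition involves exponentially large registers. We now show how to compute them from approximate local data.

*Proof of Theorem 2 and of the learning part of Theorem 3.* Let $\eta$ be an accuracy parameter. Call a quantity *negligible* if it is at most $\mathrm{poly}(L)\,\eta^c$ for a fixed $c>0$.

**Local channels.** Every move and every plug is specified by a small reduced density matrix. Estimate all of these to Bures distance $\eta$, using $\mathrm{poly}(L/\eta)$ copies. Maximizing the fidelity in Eq. (1) or (2) is a semidefinite program of constant size [1, 17]. Exact solutions exist for the true state, so the solutions we find have error $\mathcal O(\eta)$ on it.

Use these channels throughout Section 4. There are polynomially many, and their Bures errors add. Hence every region that we are meant to hold, including every regenerated wire, is negligibly far from its target state. By the approximate form of Lemma 9, each $\omega_I$ in Eq. (4) has negligible weight outside its $\chi$ largest eigenvalues, for a constant $\chi$.

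**A classical description of $\omega_I$.** Sweeping from a single cross-section gives a matrix product state (MPS) of constant bond dimension that approximately purifies $\rho_W$. The state $\omega_I$ depends only on the state of the wire at the start of the current pass. It is obtained from that state by the isometries $O_I$, a constant-depth circuit, and $V_I$. Each of these has constant bond dimension along the wire.

Thus $\omega_I$ is negligibly far from a marginal $\widetilde\omega$ of an explicit MPS of constant bond dimension. We start from the same approximation of $\rho_W$ in every pass, so the bond dimension does not grow from pass to pass.

**The encodings.** Classically sample $m$ computational-basis measurements of the system that purifies $\widetilde\omega$. Each outcome leaves a normalized MPS $\phi_j$ on the register. The average $\widehat\omega=\frac1m\sum_j|\phi_j\rangle\langle\phi_j|$ satisfies
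$$\mathbb E\|\widehat\omega-\widetilde\omega\|_2^2\le1/m .$$
The top $\chi$ eigenvectors of $\widehat\omega$ capture as much weight of $\widetilde\omega$ as the best $\chi$-dimensional subspace does, up to a loss of $2\sqrt\chi\,\|\widehat\omega-\widetilde\omega\|_2$.

Take $m=\mathrm{poly}(L/\eta)$. By Markov's inequality and a union bound, with high probability this loss is negligible for all registers. The eigenvectors are computed from the Gram matrix of the $\phi_j$, and they are MPS of polynomial bond dimension. We omit eigenvalues below $1/m$, which costs weight at most $\chi/m$ and keeps the computation well conditioned. The remaining eigenvectors define $\mathcal E$.

**The gates.** Tracing the retired qubits out of $\mathcal E_{\rm out}^\dagger G\,\mathcal E_{\rm in}$ gives a completely positive map between small systems. Its Choi matrix is a one-dimensional tensor network of polynomial bond dimension, so it can be computed in polynomial time. Any minimal dilation of this map is a valid encoding of the retired qubits. The gates $\mathcal E^\dagger V_I\mathcal E$ are computed in the same way.

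In both runs of Proposition 10, the state of each register is at most $2d^2\omega_I$. Each projection $\mathcal E\mathcal E^\dagger$ therefore changes the global vector by a negligible amount. Summing over the gates, $\mathcal C^\dagger\widetilde V\mathcal C\psi$ is negligibly far from $V\psi$. Summing over the wires and rounds, the final error is negligible as well. Choosing $\eta=(\epsilon/L)^{c'}$ for a large enough constant $c'$ completes the proof. ∎

## 6 Discussion

We have shown that exact local extendibility is enough to prepare a bulk cube in logarithmic depth, and that the circuit can be learned from local reduced density matrices. In the bulk, the proof does not use the separate hole-filling condition of Refs. [1, 2].

Several restrictions remain. We assume that extendibility holds exactly at a constant scale, so states with correlation tails are not covered. We treat a physical boundary only for the two-dimensional square, and we do not prepare a specified ground state on a manifold with degeneracy. The ancillas are discarded rather than reset. Finally, the constants are large, and we have not optimized the polynomial in Theorem 2.

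Our circuit renormalizes one wire at a time. It would be interesting to know whether every extendible state also admits an exact renormalization step that rescales all directions at once, as envisaged in Ref. [9].

## Appendix A: Proof of Lemma 6

We first show how to raise a region that lies below the graph of a function. Put $w=10kr$ and $s_0=3w$. Write points as $(y,z)$, where $z$ is one coordinate or its negative.

**Lemma 11.** *Let $\Omega\subset\mathbb R^{k-1}$ be a box with sides at most 2, and let $0<H\le3/2$. Suppose $\rho$ is extendible on $U=\Omega(s_0)\times[0,H+s_0]$. Let $X$ be a union of boxes with $X\cap U=\{(y,z)\in U:z\le h(y)\}$, where $h\ge s_0$. Then $X\Rightarrow X(-s_0)\cup(\Omega\times[0,H])$ in $U$, using $\mathcal O(1)$ moves.*

*Proof.* Take a grid of spacing $w$ in $\mathbb R^{k-1}$. Consider its cells that meet $\Omega$, together with their faces. For each such cell $f$, set
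$$H_0=H+kr,\qquad h_f=\min\Big(H_0,\inf_{f(w)}h\Big),\qquad a_j=4(k-j)r.$$
If $f$ is a face of $g$, then $h_f\ge h_g$.

We claim that before stage $j$ we hold $X(-s_0)$ and the columns
$$f(a_j)\times[0,H_0-jr]\quad(\dim f<j),\qquad f(a_j)\times[0,h_f-jr]\quad(\dim f\ge j).$$
This is true for $j=0$, and the case $j=k$ proves the lemma.

At stage $j$, consider a $j$-cell $f$. If $h_f\ge H_0-r$, its column is already high enough. Otherwise, shrink $f$ by $a_j-r$ in its tangent directions and widen it by $a_{j+1}$ in its normal directions. Let $Q_f$ be the product of this box with $[h_f-jr,\ H_0-(j+1)r]$. Attach the bottom facet and the facets orthogonal to the tangent directions, and perform the move. Its input lies in the columns over $f$ and the facets of $f$, which we hold.

In $Q_f(r)$, the tangent coordinates are at least $a_{j+1}+2r$ from the grid hyperplanes. The normal coordinates are within $a_{j+1}+r$ of those of $f$. Hence the sets $Q_f(r)$ are disjoint for different $j$-cells. Also, $Q_f(r)$ meets the column over $g(a_{j+1})$ only if $f\subset g$. There are two cases.

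- If $g\ne f$, the move affects only heights above $h_f-(j+1)r\ge h_g-(j+1)r$, which are no longer required.
- If $g=f$, no point of the required column lies beyond a free facet. Its points in $Q_f(r)$ are therefore outputs of the move, and its other points were already held.

Finally, some $y'\in f(w)$ has $h(y')<h_f+r$. Every $(y,z)\in Q_f(r)$ is within $3w$ of the point $(y',\max(z,h_f+r))\in U\setminus X$. Thus the move avoids $X(-s_0)$. ∎

*Proof of Lemma 6.* We first thicken a single cell $c$ of a complex. During this step, the held region is a union of boxes, one around each cell. We allow each box a different margin, at most $0.4$, in each of the $2k$ directions.

Choose a direction, and measure $z$ from the top of $c$. Any box that meets the slab $0\le z\le0.4+s_0$ reaches down to $z=0$. Within this slab, the region therefore lies below a graph. Apply Lemma 11 with $H=0.4$, taking $\Omega(s_0)$ to be the cross-section of the box of $c$. This raises one margin of $c$ to $0.4$. Its other margins, and those of the cells meeting $c$, decrease by at most $s_0$.

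After treating all $2k$ directions, we may give $c$ thickness $0.3$. The cells meeting $c$ have lost at most $s_1=2ks_0$, and all other cells are unaffected.

Now consider an expansion that adds $\sigma=\tau\times[0,1]$ and its facet $\tau\times\{1\}$. The current complex meets $\sigma$ in
$$\Delta=(\tau\times\{0\})\cup(\partial\tau\times[0,1]).$$
Thicken the cells of $\Delta$ one at a time, and then cap all thicknesses at $1/4$. For cells $c,c'$ and margins with $x+x'<1$, we have
$$c(x)\cap c'(x')\subset(c\cap c')(\max(x,x')).$$
Consequently, within $\sigma(1/4)$ we hold exactly $\Delta(1/4)$, which lies below a graph for $z\ge0$. Apply Lemma 11 with $\Omega=\tau(1/4-s_0)$ and $H=5/4-s_0$. This gives the new cells thickness $1/4-s_0$.

One expansion thus reduces the thickness only of cells that meet $\sigma$, and by at most $(3^k+1)s_1$. Each cell meets at most $5^k$ cells, and each cell is added at most once. The total loss at any cell is therefore at most
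$$s=5^k(3^k+1)s_1,$$
however long the sequence of expansions is. Choose $r$ so that $s\le10^{-3}$. Then all margins remain large enough for the steps above, and every new cell ends with thickness greater than $\delta$. ∎

## Appendix B: Proof of Proposition 4

Place the qubits on edges, with $X$-type plaquette stabilizers and $Z$-type vertex stabilizers. Suppose that $\psi=U|0\dots0\rangle$ purifies the reduced state on the cube, where $U$ has depth $t$. We derive a contradiction when $L\ge c\,8^t$ for a large constant $c$.

Let $p$ be a central vertex, and let $q$ be at distance about $L/3$ from it along an axis. Choose $m=2^t+1$ paths from $p$ to $q$ that are edge-disjoint outside a set $P$ of $\mathcal O(m)$ edges. Their $X$-strings differ by stabilizers, so they all map $\psi$ to the same vector $v$.

Consider an input qubit outside the past light cone of $P$. Its future light cone contains at most $2^t$ qubits, so it misses one of the paths. This qubit is therefore in the state $|0\rangle$ in $U^\dagger v$. Consequently, $v$ and $\psi$ agree on every observable that avoids the future light cone of the past light cone of $P$. That set has $\mathcal O(8^t)$ qubits.

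For each cube centered at $p$ with radius at most $L/4$, take the product of $Z$ over the edges leaving it. These are $\Omega(L)$ stabilizers with disjoint supports, so one of them avoids that set. It has expectation value $1$ in $\psi$. Since it anticommutes with the strings, it has expectation value $-1$ in $v$. This is a contradiction. ∎
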